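\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\Jcl}{J^{\mathrm{cl}}}

\title{\LARGE \bf Data-Driven Min-Max MPC with Asymptotically Optimal Cost-to-Go for Noise-Free LPV Systems with Unknown Scheduling Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the closed-loop guarantees of data-driven min-max model predictive control (MPC) for linear parameter-varying (LPV) systems with unknown system matrices, unmeasured scheduling signal and no additive noise.
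Xie, Berberich, Br\"andle and Allg\"ower showed that initial feasibility of a semidefinite program implies recursive feasibility, exponential stability, constraint satisfaction and a worst-case cost bound.
Under the same hypothesis, we give a scheme that keeps these guarantees and whose cost-to-go is asymptotically no larger than the exact min-max cost of the \emph{best} LPV model explaining the data.
The relative excess is larger than $\varepsilon$ at only $O(\varepsilon^{-(n+m)})$ time steps, where $n$ and $m$ are the state and input dimensions.
This holds for every admissible scheduling signal, with no assumption on online excitation.
For all $n$ and $m$, we prove that no deterministic controller attains a smaller exponent in the worst case.
An example shows that minimizing the worst case over the consistent systems can instead lose an arbitrarily large factor at all times.
\end{abstract}

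\section{Introduction}\label{sec:1}
Measured data rarely determine a system uniquely.
Robust data-driven control therefore designs one controller for all systems that could have produced the measurements \cite{informativity}.
This is particularly relevant for linear parameter-varying (LPV) systems, in which a scheduling signal represents nonlinear or time-varying effects \cite{toth}.
Most data-driven LPV methods, e.g., \cite{miller,verhoek,wang}, need samples of this signal.

The case of an unmeasured scheduling signal was treated by Xie, Berberich, Br\"andle and Allg\"ower \cite{source}.
Building on \cite{kothare}, they derive a min-max model predictive control (MPC) scheme from a semidefinite program (SDP).
If the SDP is initially feasible, the scheme is recursively feasible, exponentially stabilizing and satisfies the constraints.
Related schemes cover online data and process noise \cite{xieLTI}, time-varying systems \cite{xieLTV}, integral quadratic constraints \cite{xieIQC} and nonlinear systems \cite{wei}.
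However, their cost bounds refer to the least favorable consistent system and rest on quadratic Lyapunov functions.
They do not say how close the closed loop comes to what is possible when the plant is known.
In adaptive control, finite mistake bounds are available for parametrized model classes equipped with robust policies \cite{ho21}, minimax optimal controllers are known for classes of scalar and single-input systems with additive disturbances \cite{ho26,rantzer}, and regret relative to a maximin value is studied in \cite{appel}.
To our knowledge, these works do not cover the constrained infinite-horizon LPV problem of \cite{source}.

We consider the noise-free setting of \cite{source} and assume no more than initial feasibility of its SDP.
Our main result, Theorem~\ref{thm:main}, keeps the guarantees of \cite[Theorems 1 and 2]{source} and adds asymptotic optimality.
At all but $O(\varepsilon^{-(n+m)})$ times, the closed-loop cost-to-go is at most $1+\varepsilon$ times the min-max cost of \emph{every} LPV model that explains the data.
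The competitor thus knows the system matrices and the actual range of the scheduling signal, may use any causal nonlinear feedback, and may ignore the constraints.
Theorem~\ref{thm:lower} shows that no deterministic controller improves the exponent $n+m$, and that the exponent is still at least $n+m-1$ if one compares only with the true plant.
Without constraints, the SDP is not needed: it suffices that the true plant is stabilizable and that one scalar design parameter is large enough (Theorem~\ref{thm:free}).

Several ingredients come from earlier work.
Raising an optimistic worst-case value along observed transitions is the idea of Heger's $\hat Q$-learning \cite{heger} and of minimax real-time search \cite{koenig}.
Optimistic Lipschitz interpolation is used in \cite{pazis,yang}, where \cite{yang} treats episodic systems without disturbances and obtains lower bounds by hiding one good state-action pair.
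Supervising a learner by a certified controller is the principle of safety filters \cite{wabersich}, and a backup gain also appears in \cite{xieLTV}.
Our contributions are a scale-invariant, undiscounted form of this learning rule, a supervisor that preserves the cost bound and intervenes only finitely often, and a matching lower bound within the class of LPV systems.

Section~\ref{sec:2} states the problem, and Section~\ref{sec:3} derives lower bounds on the optimal cost from data.
Section~\ref{sec:4} contains the MPC scheme, its guarantees and their sharpness.
An example follows in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes.

\textit{Notation:} We let $\N=\{0,1,\ldots\}$ and $[a]_+=\max\{a,0\}$.
The Euclidean and spectral norms are $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$.
We write $(x,u)$ for stacked vectors, $x^{(i)}$ for the $i$-th entry of $x$, and $e_1$ for the first unit vector.
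For nonzero vectors, $d(\phi,\phi')=\arccos\frac{|\phi^\top\phi'|}{\|\phi\|\|\phi'\|}\in[0,\frac\pi2]$ is the angle between the lines they span. It satisfies the triangle inequality.

\section{Problem Setup}\label{sec:2}
As in \cite{source}, the plant is
\begin{equation}\label{system}
x_{t+1}=A_sx_t+B_su_t+\Delta_tz_t,\quad z_t=Cx_t+Du_t,
\end{equation}
with $x_t\in\R^n$ and $u_t\in\R^m$.
The matrices $C,D$ are given, whereas $A_s,B_s$ and the scheduling signal $\Delta_t$ are not.
We put $p=n+m$ and $\phi_t=(x_t,u_t)$, so that
\[
x_{t+1}=M_t\phi_t,\qquad M_t=[A_s\ B_s]+\Delta_t[C\ D].
\]
An offline experiment provides $\phi_i^d=(x_i^d,u_i^d)$, $z_i^d$ and $x_{i+1}^d$ for $0\le i<T$.

\begin{assum}\upshape\label{as:delta}
Offline and online, the scheduling signal takes values in
\[
\Pi=\left\{\Delta:\begin{bmatrix}I&\Delta\end{bmatrix}
\begin{bmatrix}G_{11}&G_{12}\\G_{12}^\top&G_{22}\end{bmatrix}
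\begin{bmatrix}I&\Delta\end{bmatrix}^\top\succeq0\right\},
\]
where the blocks are known, $G_{22}\prec0$ and $G_{11}-G_{12}G_{22}^{-1}G_{12}^\top\succ0$.
\end{assum}

The set $\Pi$ is compact.
Let $\Sigma$ be the closed set of all $(A,B)$ such that, for each $i$, some $\Delta\in\Pi$ gives $x_{i+1}^d=Ax_i^d+Bu_i^d+\Delta z_i^d$.
Every $M_t$ lies in
\[
\bM=\{[A\ B]+\Delta[C\ D]:(A,B)\in\Sigma,\ \Delta\in\Pi\}.
\]
The constraints are $\|u_t\|_{S_u}\le1$ and $\|x_t\|_{S_x}\le1$ with $S_u\succ0$, $S_x\succeq0$.
The stage cost is $\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$.
Passing to the coordinates $Q^{1/2}x$ and $R^{1/2}u$ preserves the form of the problem, so we take $Q=I$ and $R=I$.
The closed-loop cost-to-go is then $\Jcl_t=\sum_{k\ge t}\|\phi_k\|^2$.

\begin{assum}\upshape\label{as:cert}
The set $\Sigma$ is bounded, and we know $P\succ0$, $F$ and $\gamma>0$ such that
\begin{equation}\label{cert}
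\|M(x,Fx)\|_P^2<\|x\|_P^2-\|(x,Fx)\|^2
\end{equation}
for all $x\ne0$ and $M\in\bM$.
The set $\mathcal E=\{x:\|x\|_P^2\le\gamma\}$ contains $x_0$, and $(x,Fx)$ satisfies the constraints for all $x\in\mathcal E$.
\end{assum}

\begin{remark}\upshape\label{rem:sdp}
Assumption~\ref{as:cert} follows from the hypotheses of \cite[Theorem 2]{source}.
Any feasible point of the SDP \cite[(18)]{source} at $x_0$ yields such $P,F,\gamma$, by \cite[(25)]{source} and the proofs of the two theorems there.
Moreover, one diagonal block of the strict matrix inequality in that SDP is a linear combination of the matrices $\phi_i^d\phi_i^{d\top}$.
Hence $\Phi=[\phi_0^d\ \cdots\ \phi_{T-1}^d]$ has a right inverse $\Phi^\dagger$, and $\Sigma$ is bounded.
Explicitly, with $\bar\Delta=\max_{\Delta\in\Pi}\|\Delta\|$, every $M\in\bM$ satisfies
\[
\|M\|\le\|\Phi^\dagger\|\sum_{i<T}\big(\|x_{i+1}^d\|+\bar\Delta\|z_i^d\|\big)+\bar\Delta\|[C\ D]\|.
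\]
\end{remark}

We now define the benchmark.
A \emph{controller} is any deterministic rule that computes $u_t$ from $x_0,\ldots,x_t$.
A \emph{model} is a nonempty compact set $\cM\subset\R^{n\times p}$.
Its min-max cost is
\[
J_\cM(x)=\inf_{\text{controllers}}\ \sup_{\bar M_0,\bar M_1,\ldots\in\cM}\ \sum_{k=0}^\infty\|(\bar x_k,\bar u_k)\|^2,
\]
where $\bar x_0=x$, $\bar x_{k+1}=\bar M_k(\bar x_k,\bar u_k)$, and no constraints are imposed.
A model is \emph{unfalsified at time $t$} if $x_{i+1}\in\{M\phi_i:M\in\cM\}$ for all $i<t$.
Let
\begin{align}
J_t^\circ(x)&=\inf\{J_\cM(x):\cM\subseteq\bM\text{ unfalsified at time }t\},\nonumber\\
r_t&=\big[\Jcl_t/J_t^\circ(x_t)-1\big]_+.\label{excess}
\end{align}
Throughout, a ratio of costs equal to $0/0$ is read as $1$.

Two models are always included in this infimum.
One is $\{[A_s\ B_s]+\Delta[C\ D]:\Delta\in\Pi\}$, which gives the exact value of the model-based min-max problem.
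The other is the \emph{true model} $\cM_s$, defined as the closure of $\{M_t:t\in\N\}$.
If $\Delta_t$ happens to be constant, then $J_{\cM_s}$ is the linear quadratic regulator (LQR) cost of the plant.
Our aim is to make $r_t$ tend to zero without giving up any guarantee that Assumption~\ref{as:cert} provides.

\section{Data-Driven Cost Characterization}\label{sec:3}
This section constructs one function that bounds the cost of all unfalsified models from below, and shows that its errors along a trajectory are $p$-summable.

We call $\cM$ \emph{stabilizable} if $J_\cM$ is finite everywhere. In this case, let
\[
V_\cM=\sqrt{J_\cM},\qquad W_\cM(\phi)=\sup_{M\in\cM}V_\cM(M\phi).
\]
The first lemma is standard dynamic programming.

\begin{mylem}\upshape\label{lem:bellman}
If $\cM$ is stabilizable, then $V_\cM$ is a norm, $W_\cM$ is a seminorm, and
\begin{equation}\label{bellman}
J_\cM(x)=\min_u\ \|(x,u)\|^2+W_\cM(x,u)^2.
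\end{equation}
\end{mylem}
\begin{proof}
Let $V_0=0$ and
\[
V_{k+1}(x)^2=\min_u\ \|(x,u)\|^2+\max_{M\in\cM}V_k(M(x,u))^2.
\]
Minimizing a norm over some of its arguments gives a norm in the others.
By induction, $V_1\le V_2\le\cdots$ are therefore norms.
Against any controller, choosing maximizing matrices makes the first $k$ stage costs sum to at least $V_k(x)^2$.
Thus $V_k\le V_\cM$, and the limit $V_\infty\le V_\cM$ is a norm.
The convergence is uniform on compact sets by Dini's theorem, and all minimizers satisfy $\|u\|\le V_\infty(x)$.
Hence $V_\infty$ is a fixed point of the recursion.
By telescoping, a feedback that selects a minimizer for $V_\infty$ has cost at most $V_\infty(x)^2$, so $V_\infty=V_\cM$.
Finally, $W_\cM$ is a finite supremum of seminorms.
\end{proof}

For $L\ge1$, a stabilizable model is called \emph{$L$-stabilizable} if $W_\cM(\phi)\le L\|\phi\|$ for all $\phi$.
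Every stabilizable model has this property for all large $L$.
The next lemma shows how one value of $W_\cM$ restricts the others.

\begin{mylem}\upshape\label{lem:angle}
Let $W$ be a seminorm on $\R^p$ with $W\le L\|\cdot\|$.
Then $\psi_W(\phi)=\arcsin\frac{W(\phi)}{L\|\phi\|}$ is $1$-Lipschitz with respect to $d$.
\end{mylem}
\begin{proof}
Fix $\phi\ne0$.
By the Hahn--Banach theorem, there is $g$ with $Lg^\top\phi=W(\phi)$ and $L|g^\top\phi'|\le W(\phi')$ for all $\phi'$.
Then $\|g\|\le1$, so $\tilde g=(g,\sqrt{1-\|g\|^2})$ is a unit vector in $\R^{p+1}$.
We have $\psi_W(\phi')\ge\frac\pi2-d(\tilde g,(\phi',0))$, with equality at $\phi'=\phi$.
The triangle inequality gives $\psi_W(\phi')\ge\psi_W(\phi)-d(\phi,\phi')$.
\end{proof}

Fix $L\ge1$.
Let $k_t=\lfloor(t+1)^{1/m}\rfloor$, divide $[-1,1]^m$ into $k_t^m$ equal cubes, and let $\mathcal G_t$ be the set of their centers.
Put $\xi_t=2L^2\sqrt m/k_t$.
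Starting from $\psi_0\equiv0$, define
\begin{subequations}\label{rec}
\begin{align}
w_t(\phi)&=L\|\phi\|\sin\psi_t(\phi),\qquad w_t(0)=0,\\
q_t(\phi)&=\big(\|\phi\|^2+w_t(\phi)^2\big)^{1/2},\\
v_t(x)&=\min\{q_t(x,u):u\in L\|x\|\mathcal G_t\}.
\end{align}
\end{subequations}
Once $x_{t+1}$ has been measured, set
\begin{subequations}\label{update}
\begin{align}
y_t&=\frac{v_t(x_{t+1})}{1+\xi_t},\qquad\beta_t=\arcsin\frac{y_t}{L\|\phi_t\|},\\
\psi_{t+1}(\phi)&=\max\{\psi_t(\phi),\ \beta_t-d(\phi,\phi_t)\}.
\end{align}
\end{subequations}
If $\phi_t=0$, we keep $\psi_{t+1}=\psi_t$.
We write $J_t^L(x)$ for the infimum of $J_\cM(x)$ over all $L$-stabilizable models that are unfalsified at time $t$.

\begin{mylem}[Data-driven lower bound]\upshape\label{lem:learn}
Suppose that some $L$-stabilizable model contains all $M_t$, and let the inputs be arbitrary.
Then \eqref{update} is well defined, and
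\begin{equation}\label{optimism}
\|x\|^2\le v_t(x)^2\le(1+\xi_t)^2J_t^L(x)\le K\|x\|^2
\end{equation}
for all $x$ and $t$, where $K=(1+\xi_0)^2(1+L^2)$.
Moreover, there are numbers $\tau_t\ge(1+\xi_t)^2-1$ such that
\begin{equation}\label{dissipation}
\|\phi_t\|^2+v_{t+1}(x_{t+1})^2\le(1+\tau_t)\,q_t(\phi_t)^2
\end{equation}
and $\sum_t\tau_t^p\le c_0$, where $c_0$ depends only on $n,m,L$.
\end{mylem}
\begin{proof}
\emph{Grid error.}
Let $v_t^\star(x)=\min_{u\in\R^m}q_t(x,u)$.
The function $w_t$ is the maximum of $0$ and the functions
\[
L\big(\|\phi^{\parallel}\|\sin\beta_i-\|\phi^{\perp}\|\cos\beta_i\big),\qquad i<t,
\]
where $\phi^\parallel$ and $\phi^\perp$ are the components of $\phi$ parallel and orthogonal to $\phi_i\ne0$.
So $w_t$ is $L$-Lipschitz and $q_t$ is $2L$-Lipschitz.
Since $q_t(x,0)^2\le(1+L^2)\|x\|^2$, a minimizer of $q_t(x,\cdot)$ has norm at most $L\|x\|$.
It is therefore within $L\|x\|\sqrt m/k_t$ of a grid point, which gives
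\begin{equation}\label{grid}
\|x\|\le v_t^\star(x)\le v_t(x)\le(1+\xi_t)v_t^\star(x).
\end{equation}

\emph{Lower bound.}
Let $\cM$ be $L$-stabilizable and unfalsified at time $t$, and put $W=W_\cM$.
We show by induction that $\psi_i\le\psi_W$ for $i\le t$. This is clear for $i=0$.
If it holds for $i$, then $w_i\le W$, and \eqref{bellman} gives $v_i^\star\le V_\cM$.
For $i<t$, \eqref{grid} then yields
\[
y_i\le V_\cM(x_{i+1})\le W(\phi_i)\le L\|\phi_i\|.
\]
If $\phi_i\neq0$, it follows that $\beta_i$ is defined and $\beta_i\le\psi_W(\phi_i)$, and Lemma~\ref{lem:angle} gives $\psi_{i+1}\le\psi_W$.
By hypothesis, such a model exists for every $t$, so the recursion is well defined.
Taking the infimum over $\cM$ gives $(v_t^\star)^2\le J_t^L$, and setting $u=0$ in \eqref{bellman} gives $J_t^L(x)\le(1+L^2)\|x\|^2$.
Since $\xi_t$ is nonincreasing, \eqref{optimism} follows.

\emph{One-step inequality.}
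Let $\eta_t=[\beta_t-\psi_t(\phi_t)]_+$, with $\eta_t=0$ if $\phi_t=0$.
Each $\psi_t$ is $1$-Lipschitz with respect to $d$ and has values in $[0,\frac\pi2]$.
Hence $\psi_t\le\psi_{t+1}\le\psi_t+\eta_t$, which implies $q_{t+1}\le(1+L\eta_t)q_t$.
Together with \eqref{grid}, we obtain
\[
v_{t+1}(x_{t+1})\le(1+\xi_t)^2(1+L\eta_t)\,y_t.
\]
By construction $y_t\le w_{t+1}(\phi_t)$, and so
\[
\|\phi_t\|^2+y_t^2\le q_{t+1}(\phi_t)^2\le(1+L\eta_t)^2q_t(\phi_t)^2.
\]
Thus \eqref{dissipation} holds with $\tau_t=(1+\xi_t)^4(1+L\eta_t)^4-1$.

\emph{Summability.}
If $\eta_t>0$ and $d(\phi,\phi_t)\le\eta_t/4$, then
\[
\psi_{t+1}(\phi)\ge\beta_t-\tfrac14\eta_t,\qquad\psi_t(\phi)\le\beta_t-\tfrac34\eta_t.
\]
On the unit sphere of $\R^p$, these $\phi$ have normalized measure at least $c_p\eta_t^{p-1}$, where $c_p>0$ depends only on $p$.
The update therefore raises the spherical mean of $\psi_t$ by at least $c_p\eta_t^p/2$.
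This mean stays in $[0,\frac\pi2]$, so $\sum_t\eta_t^p\le\pi/c_p$.
Next, $k_t\ge\frac12(t+1)^{1/m}$ and $p>m$ imply $\sum_t\xi_t^p<\infty$.
Since $\xi_t\le\xi_0$ and $\eta_t\le\frac\pi2$, the number $\tau_t$ is at most a constant multiple of $\xi_t+\eta_t$, which completes the proof.
\end{proof}

The last lemma turns one-step errors into a bound on the cost-to-go.

\begin{mylem}\upshape\label{lem:seq}
Let $K\ge1$, and let $a_t,\ell_t,\tau_t\ge0$ satisfy
\[
\ell_t+a_{t+1}\le(1+\tau_t)a_t,\quad a_t\le K\ell_t,\quad\textstyle\sum_t\tau_t^p\le c_0.
\]
Put $\mu=1-\frac1{2K}$.
Then there are $c_1$, depending only on $K,c_0,p$, and numbers $g_t\ge0$ such that $a_k\le c_1\mu^{k-t}a_t$ for $k\ge t$, and
\[
\sum_{k\ge t}\ell_k\le(1+g_t)a_t,\qquad\sum_tg_t^p\le(2Kc_1)^p\sum_t\tau_t^p.
\]
\end{mylem}
\begin{proof}
We have $a_{t+1}\le(1-\frac1K+\tau_t)a_t$.
The factor exceeds $\mu$ for at most $N=c_0(2K)^p$ indices, and it never exceeds $1+c_0^{1/p}$.
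This gives the first claim with $c_1=((1+c_0^{1/p})/\mu)^N$.
Summing the hypothesis yields $\sum_{k\ge t}\ell_k\le a_t+\sum_{k\ge t}\tau_ka_k$.
We may therefore take $g_t=c_1\sum_{j\ge0}\mu^j\tau_{t+j}$, and the last claim is Minkowski's inequality.
\end{proof}

\begin{remark}\upshape
Lemma~\ref{lem:learn} does not assert that $\Sigma$ shrinks or that $v_t^2$ converges to the cost of any model.
It controls the errors only at the visited points, which is why no excitation condition is needed.
\end{remark}

\section{Asymptotically Optimal Min-Max MPC}\label{sec:4}
Section~\ref{sec:41} introduces the MPC problem and analyzes it without constraints.
Section~\ref{sec:42} proves the main result for the constrained closed loop, and Section~\ref{sec:43} shows that its exponent is sharp.

\subsection{The min-max MPC problem}\label{sec:41}
At time $t$, we solve the one-step problem
\begin{equation}\label{mpc}
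\begin{aligned}
\min_u\ \max_{i<t}\ \ &\|\phi\|^2+L^2\|\phi\|^2\sin^2\big([\beta_i-d(\phi,\phi_i)]_+\big)\\
\text{s.t. }\ &\phi=(x_t,u),\quad u\in L\|x_t\|\mathcal G_t.
\end{aligned}
\end{equation}
The second term is the learned terminal cost $w_t(\phi)^2$, which is zero if $t=0$ or $\phi=0$.
The optimal value is $v_t(x_t)^2$, and $\hat u_t$ denotes any minimizer.
The maximum runs over the transitions that have occurred, rather than over all transitions allowed by $\Sigma$ and $\Pi$.
There are at most $t+1$ candidates for $u$, so enumeration solves \eqref{mpc} and evaluates \eqref{update} with $O(p(t+1)^2)$ arithmetic operations and elementary function evaluations.

\begin{mythm}\upshape\label{thm:free}
Suppose that some $L$-stabilizable model contains all $M_t$, and apply $u_t=\hat u_t$ without constraints.
There are $c>0$ and $\mu\in(0,1)$, depending only on $n,m,L$, such that
\[
\|\phi_t\|^2\le c\mu^t\|x_0\|^2,\qquad\sum_{t=0}^\infty\left[\frac{\Jcl_t}{J_t^L(x_t)}-1\right]_+^{n+m}\le c.
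\]
\end{mythm}
\begin{proof}
Let $a_t=v_t(x_t)^2$ and $\ell_t=\|\phi_t\|^2$.
Since $q_t(\phi_t)^2=a_t$, Lemma~\ref{lem:learn} provides the hypotheses of Lemma~\ref{lem:seq}.
The first claim follows from $\ell_t\le a_t\le c_1\mu^tK\|x_0\|^2$.
By \eqref{optimism},
\begin{equation}\label{final}
\Jcl_t\le(1+g_t)(1+\xi_t)^2J_t^L(x_t).
\end{equation}
The sequences $g_t$ and $\xi_t$ have $\ell^p$ norms, and hence suprema, bounded in terms of $n,m,L$.
The same then holds for $(1+g_t)(1+\xi_t)^2-1$.
\end{proof}

\begin{remark}\upshape\label{rem:runs}
Theorem~\ref{thm:free} uses neither offline data nor a common or quadratic Lyapunov function.
It also extends to repeated finite runs from arbitrary initial states, provided that $\psi_t$ and the clock $t$ are carried over.
Indeed, the proof of Lemma~\ref{lem:learn} never uses that a transition starts where the previous one ended.
Applying Lemma~\ref{lem:seq} to each run, padded with zeros, and adding the bounds shows that all but $O(\varepsilon^{-p})$ runs have \emph{total} cost at most $1+\varepsilon$ times the min-max cost $J_{\cM_s}$ of their initial state.
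\end{remark}

To enforce the constraints, we use Assumption~\ref{as:cert}.
Since $\bM$ is compact and \eqref{cert} is strict, we can fix $\sigma>0$ and $L\ge1$ such that
\begin{subequations}
\begin{align}
\|M(x,Fx)\|_P^2&\le\|x\|_P^2-(1+\sigma)\|(x,Fx)\|^2,\label{slack}\\
\|M\phi\|_P&\le L\|\phi\|\label{gain}
\end{align}
\end{subequations}
for all $x,\phi$ and $M\in\bM$.
If $P,F,\gamma$ come from the SDP of \cite{source}, then Remark~\ref{rem:sdp} provides $L$.
For $\sigma$, one can take any positive number for which the feasible point stays feasible when $Q$ and $R$ are multiplied by $1+\sigma$.
Let
\[
\delta=\frac1{\lambda_{\max}(P)},\qquad
\theta=\min\Big\{\delta,\ \frac{1-\delta}{L^2},\ \frac1{\gamma\lambda_{\max}(S_u)}\Big\}.
\]
By \eqref{slack}, $\delta(1+\sigma)\le1$, and so $\theta>0$.
Algorithm~\ref{alg} keeps a cost budget $b_t$ and applies $\hat u_t$ whenever the predicted cost is small compared with this budget.

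\begin{algorithm}[htb]
\caption{Min-max MPC with learned terminal cost.}\label{alg}
\nl Set $t=0$, $\psi_0\equiv0$ and $b_0=\|x_0\|_P^2$\;
\nl Compute $v_t(x_t)$ and $\hat u_t$ from \eqref{mpc}\;
\nl If $v_t(x_t)^2\le\theta b_t$, apply $u_t=\hat u_t$ (\emph{MPC step}). Otherwise, apply $u_t=Fx_t$ (\emph{backup step})\;
\nl Set $b_{t+1}=b_t-\max\{\|\phi_t\|^2,\delta b_t\}$\;
\nl Measure $x_{t+1}$, perform \eqref{update}, increase $t$ by one and return to line 2\;
\end{algorithm}

\subsection{Closed-loop guarantees}\label{sec:42}
In the following theorem, statements (1)--(4) correspond to the guarantees of \cite{source}, and statement (5) is new.

\begin{mythm}\upshape\label{thm:main}
Let Assumptions~\ref{as:delta} and~\ref{as:cert} hold.
There is a constant $c$, depending only on $n,m,L,\sigma,\delta,\theta$, such that for every admissible scheduling signal the system \eqref{system} under Algorithm~\ref{alg} has the following properties.
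\begin{enumerate}[(1)]
\item The algorithm is well defined and $x_t\in\mathcal E$ for all $t$. If $P,F,\gamma$ come from the SDP of \cite{source}, that SDP is feasible at every $x_t$.
\item The origin is exponentially stable, with $\|x_t\|_P^2\le(1-\delta)^t\|x_0\|_P^2$.
\item The input and state constraints hold for all $t$.
\item The total cost satisfies $\Jcl_0\le\|x_0\|_P^2\le\gamma$.
\item There are at most $c$ backup steps, and the relative excess cost \eqref{excess} satisfies
\begin{equation}\label{main}
\sum_{t=0}^\infty r_t^{\,n+m}\le c.
\end{equation}
In particular, $r_t\to0$, and for each $\varepsilon>0$ there are at most $c\,\varepsilon^{-(n+m)}$ times with $r_t>\varepsilon$.
\end{enumerate}
\end{mythm}
\begin{proof}
By \eqref{slack}, every model $\cM\subseteq\bM$ satisfies $J_\cM(x)\le\|x\|_P^2/(1+\sigma)$.
By \eqref{gain}, it is $L$-stabilizable.
This includes $\bM$ itself, which contains all $M_t$.
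Hence Lemma~\ref{lem:learn} applies and $J_t^L\le J_t^\circ$.
With $a_t=v_t(x_t)^2$ and $\ell_t=\|\phi_t\|^2$, we have
\begin{equation}\label{aP}
\|x_t\|^2\le a_t\le\frac{(1+\xi_t)^2}{1+\sigma}\|x_t\|_P^2.
\end{equation}

\emph{Step 1: the budget.}
We show by induction that $\|x_t\|_P^2\le b_t\le\gamma$. This holds for $t=0$.
In an MPC step, $\ell_t\le a_t\le\theta b_t$.
The choice of $\theta$ gives $b_{t+1}=(1-\delta)b_t$, as well as
\[
\|x_{t+1}\|_P^2\le L^2\theta b_t\le b_{t+1},\quad
\|u_t\|_{S_u}^2\le\lambda_{\max}(S_u)\theta\gamma\le1.
\]
In a backup step, $x_t\ne0$, and $s=\ell_t/\|x_t\|_P^2$ lies in $[\delta,\frac1{1+\sigma}]$.
Both $\ell_t$ and $\delta b_t$ are at most $sb_t$, so $b_{t+1}\ge(1-s)b_t>0$.
By \eqref{slack},
\[
\|x_{t+1}\|_P^2\le(1-s-\sigma s)\|x_t\|_P^2\le(1-\sigma\delta)(1-s)\|x_t\|_P^2.
\]
Consequently,
\begin{equation}\label{ratio}
\frac{\|x_{t+1}\|_P^2}{b_{t+1}}\le(1-\sigma\delta)\frac{\|x_t\|_P^2}{b_t}.
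\end{equation}
This completes the induction, and so $x_t\in\mathcal E$ for all $t$.
The state enters the SDP of \cite{source} only through the condition $x_t\in\mathcal E$, which proves (1).
Assumption~\ref{as:cert} gives the state constraint and the input constraint in backup steps, which proves (3).
Statements (2) and (4) follow from $b_{t+1}\le(1-\delta)b_t$ and $\ell_t\le b_t-b_{t+1}$, respectively.

\emph{Step 2: the number of backup steps.}
If $t,\ldots,t+j$ are all backup steps, then \eqref{aP} and \eqref{ratio} give
\[
\theta<a_{t+j}/b_{t+j}\le(1+\xi_0)^2(1-\sigma\delta)^j.
\]
Thus any block of consecutive backup steps has length at most some $N_0$ depending only on $\xi_0,\sigma,\delta,\theta$.

Now suppose that $t$ is an MPC step and $t+1$ is a backup step.
Then $x_t\ne0$ and
\[
a_{t+1}>\theta b_{t+1}=(1-\delta)\theta b_t\ge(1-\delta)a_t.
\]
Since $q_t(\phi_t)^2=a_t$, inequality \eqref{dissipation} implies $\ell_t<(\delta+\tau_t)a_t$.
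On the other hand, \eqref{aP} and $\delta\|x_t\|_P^2\le\ell_t$ give $\delta(1+\sigma)a_t\le(1+\tau_t)\ell_t$.
Therefore,
\[
\delta(1+\sigma)<(\delta+\tau_t)(1+\tau_t).
\]
For $\tau_t\le\sigma\delta/3<1$, the right-hand side would be at most $\delta+3\tau_t\le\delta(1+\sigma)$.
So $\tau_t>\sigma\delta/3$, which by Lemma~\ref{lem:learn} happens at most $c_0(3/(\sigma\delta))^p$ times.
The total number of backup steps is hence at most $N_0\big(1+c_0(3/(\sigma\delta))^p\big)$.

\emph{Step 3: the cost-to-go.}
In an MPC step, \eqref{dissipation} reads $\ell_t+a_{t+1}\le(1+\tau_t)a_t$.
In a backup step, \eqref{slack} and \eqref{aP} give
\[
\ell_t+a_{t+1}\le(1+\xi_0)^2\|x_t\|_P^2\le(1+\xi_0)^2a_t/\delta.
\]
Replace $\tau_t$ by $(1+\xi_0)^2/\delta$ at the backup steps.
By Step~2, $\sum_t\tau_t^p$ remains bounded in terms of $n,m,L,\sigma,\delta,\theta$.
Since $a_t\le K\ell_t$ by \eqref{optimism}, Lemma~\ref{lem:seq} applies and yields \eqref{final}.
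Together with $J_t^L\le J_t^\circ$, this gives $r_t\le(1+g_t)(1+\xi_t)^2-1$, and \eqref{main} follows as in Theorem~\ref{thm:free}.
\end{proof}

\begin{remark}\upshape
Statement (5) concerns the cost-to-go relative to the optimum at the current state, so it is not a consequence of $x_t\to0$.
It does not lower the bound (4) on the total cost of a single run.
The constant $c$ produced by the proof is very large, and the algorithm stores one pair $(\phi_t,\beta_t)$ per step.
\end{remark}

\subsection{Sharpness of the exponent}\label{sec:43}
We next show that the exponent in \eqref{main} is a property of the problem rather than of Algorithm~\ref{alg}.

\begin{mythm}\upshape\label{thm:lower}
For all $n,m\ge1$, there are a system \eqref{system}, offline data and an initial state satisfying Assumptions~\ref{as:delta} and~\ref{as:cert}, and constants $c',\varepsilon_0>0$, such that the following holds for every deterministic controller and every $\varepsilon\in(0,\varepsilon_0)$.
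\begin{enumerate}[(a)]
\item For some admissible scheduling signal, $r_t>\varepsilon$ holds at $c'\varepsilon^{-(n+m)}$ or more times.
\item For some admissible scheduling signal, $\Jcl_t>(1+\varepsilon)J_{\cM_s}(x_t)$ holds at $c'\varepsilon^{-(n+m-1)}$ or more times.
\end{enumerate}
In particular, no deterministic controller satisfies \eqref{main} with a smaller exponent uniformly over the scheduling signals.
\end{mythm}
\begin{proof}
\emph{Step 1: the instance.}
Let $A_s=0$, $B_s=0$, $[C\ D]=I$ and $\Pi=\{\Delta:\|\Delta\|\le\rho\}$ with $\rho=1/(6\sqrt p)$.
Define the shift $S\in\Pi$ by
\[
S(x,u)=\rho\,(u^{(1)},x^{(1)},\ldots,x^{(n-1)}).
\]
The offline experiment starts at $e_1$ and uses $u=0$ and $\Delta=S$ for $n$ steps, after which the state is zero.
It then applies the $m$ unit inputs with $\Delta=0$.
The $\phi_i^d$ are nonzero multiples of the $p$ unit vectors, and $\|x_{i+1}^d\|\le\rho\|\phi_i^d\|$.
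Thus each column of a consistent $[A\ B]$ has norm at most $2\rho$, and $\|M\|\le\rho(2\sqrt p+1)\le\frac12$ on $\bM$.
Assumption~\ref{as:cert} holds with $F=0$, $P=2I$, $\gamma=2$, $S_x=I$, $S_u=I$ and $x_0=e_1$.
We have $\Pi\subseteq\bM$, and every model $\cM\subseteq\Pi$ satisfies
\begin{equation}\label{twosided}
\|x\|^2\le J_\cM(x)\le2\|x\|^2.
\end{equation}

\emph{Step 2: episodes.}
For $\phi=(x,u)$, let $\chi(\phi)=x^{(n)}/\rho^{n-1}$, and let $\zeta(\phi)\in\R^{p-1}$ collect all entries of $\phi$ other than $x^{(n)}$.
Consider pairs $\bar\phi_j=(\bar x_j,\bar u_j)$, $0\le j<n$, with $\bar x_0=e_1$ and $\bar x_{j+1}=S\bar\phi_j$ for $j<n-1$.
Then $\chi(\bar\phi_{n-1})=1$ and $\bar x_{n-1}^{(i)}=\rho^i\bar u_{n-1-i}^{(1)}$ for $1\le i<n$.
With $\zeta=\zeta(\bar\phi_{n-1})$, adding up the squared entries gives
\begin{equation}\label{path}
\sum_{j<n}\|\bar\phi_j\|^2\ge\Lambda+\|\zeta\|_\Omega^2,\qquad\Lambda=\sum_{j<n}\rho^{2j}.
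\end{equation}
Here $\Omega\succeq I$ is diagonal, with weight $\sum_{l=0}^i\rho^{-2l}$ on $x^{(i)}$ and weight $1$ on the input entries.
Every $\zeta\in\R^{p-1}$ is reached with equality in \eqref{path} by a path on which $\bar u_0,\ldots,\bar u_{n-2}$ vanish outside their first entries.

For a small $\kappa\in(0,\frac14]$, define
\begin{gather*}
f(\zeta)=\Lambda+\min\{\|\zeta\|_\Omega^2,\kappa^6\},\quad
\omega(\Gamma,\zeta)=\sqrt{1-f(\zeta)/\Gamma},\\
\Gamma_-=\frac{\Lambda+\kappa^6}{1-\kappa^2},\qquad\Gamma_+=\frac{\Lambda}{1-4\kappa^2}.
\end{gather*}
We fix $\kappa$ so small that $1\le\Gamma_-<\Gamma_+\le2$ and
\begin{equation}\label{kappa}
3\kappa|\chi(\phi)|+\kappa\|\zeta(\phi)\|_\Omega\le\tfrac\rho2\|\phi\|\quad\text{for all }\phi.
\end{equation}
For $\Gamma\in[\Gamma_-,\Gamma_+]$, we have $\kappa\le\omega\le2\kappa$.
The function $f$ is $2\kappa^3$-Lipschitz in $\|\cdot\|_\Omega$.
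Using $|\omega-\omega'|\le|\omega^2-\omega'^2|/(2\kappa)$, we obtain for $\Gamma_-\le\Gamma\le\Gamma'\le\Gamma_+$
\begin{equation}\label{omega}
\begin{gathered}
|\omega(\Gamma,\zeta)-\omega(\Gamma,\zeta')|\le\kappa^2\|\zeta-\zeta'\|_\Omega,\\
0\le\omega(\Gamma',\zeta)-\omega(\Gamma,\zeta)\le(\Gamma'-\Gamma)/(2\kappa).
\end{gathered}
\end{equation}

An \emph{episode of level $\Gamma$} consists of $n$ transitions and starts at $se_1$ for some $s>0$.
Its first $n-1$ transitions use $S$, so its state-input pairs are $s\bar\phi_j$ for a path as above.
We call $\zeta=\zeta(\bar\phi_{n-1})$ its \emph{query}.
Its last transition leads to $s'e_1$ with $s'=s\,\omega(\Gamma,\zeta)\in(0,s/2]$.
By \eqref{path}, the cost of the episode is at least
\begin{equation}\label{episode}
s^2f(\zeta)=\Gamma(s^2-s'^2).
\end{equation}

\emph{Step 3: a model with one hidden good query.}
Let $\Gamma\in[\Gamma_-,\Gamma_+]$ and $\|\zeta^*\|_\Omega\le\kappa^3$.
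With $\omega^*=\omega(\Gamma,\zeta^*)$, define the seminorm
\[
h(\phi)=\omega^*|\chi(\phi)|+\kappa\|\zeta(\phi)-\chi(\phi)\zeta^*\|_\Omega
\]
and the model
\[
\cM(\Gamma,\zeta^*)=\{S\}\cup\{e_1g^\top:|g^\top\phi|\le h(\phi)\text{ for all }\phi\}.
\]
By \eqref{kappa}, $h\le\frac\rho2\|\cdot\|$, so this model is contained in $\Pi$.
By the Hahn--Banach theorem, it contains a matrix mapping $\phi$ to $\omega e_1$ whenever $0\le\omega\le h(\phi)$.
If $\chi(\phi)=1$ and $\zeta=\zeta(\phi)$, then \eqref{omega} gives
\[
h(\phi)\ge\omega(\Gamma,\zeta)+\tfrac\kappa2\|\zeta-\zeta^*\|_\Omega.
\]
Again by \eqref{omega}, the model therefore reproduces
\begin{enumerate}[(i)]
\item every episode of level at most $\Gamma$, and
\item every episode of level $\Gamma+4\varepsilon\le\Gamma_+$ whose query satisfies $\|\zeta-\zeta^*\|_\Omega\ge4\varepsilon/\kappa^2$.
\end{enumerate}

We claim that its min-max cost $J$ satisfies
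\begin{equation}\label{cheap}
J(e_1)\le\Gamma.
\end{equation}
Let $\bar\phi_j$ be the path from Step~2 that reaches $\zeta^*$ with equality in \eqref{path}.
For this model, $W_\cM(\phi)^2=\max\{J(S\phi),h(\phi)^2J(e_1)\}$.
For $j<n-1$, we have $\|S\bar\phi_j\|=\rho\|\bar\phi_j\|\ge2h(\bar\phi_j)$.
By \eqref{twosided}, the maximum then equals $J(\bar x_{j+1})$.
For $j=n-1$, we have $h(\bar\phi_j)=\omega^*\ge\kappa$ and $\|S\bar\phi_j\|\le\|\zeta^*\|\le\kappa^3$, because $S$ ignores $x^{(n)}$.
By \eqref{twosided}, the maximum then equals $\omega^{*2}J(e_1)$.
Applying \eqref{bellman} along the path yields
\[
J(e_1)\le f(\zeta^*)+\omega^{*2}J(e_1).
\]
Since $1-\omega^{*2}=f(\zeta^*)/\Gamma$, this proves \eqref{cheap}.

\emph{Step 4: the scheduling signal.}
Let $\Gamma_k=\Gamma_-+4k\varepsilon$ and
\[
H=\Big\lfloor\frac{\Gamma_+-\Gamma_-}{4\varepsilon}\Big\rfloor,\qquad
N=\Big\lfloor\frac14\Big(\frac{\kappa^5}{4\varepsilon}\Big)^{p-1}\Big\rfloor.
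\]
Since $p\ge2$, we can choose $\varepsilon_0$ such that $H,N\ge1$ and $2\cdot4^{-N}\le\varepsilon$ for all $\varepsilon<\varepsilon_0$.
Let the controller interact with phases $k=1,\ldots,H$, where phase $k$ consists of $2N$ episodes of level $\Gamma_k$.
This defines a trajectory.

The $\|\cdot\|_\Omega$-balls of radius $4\varepsilon/\kappa^2$ around the $2N$ queries of phase $k$ cover at most half of the volume of $\{\|\zeta\|_\Omega\le\kappa^3\}$.
Choose an uncovered point $\zeta_k^*$ of this set, and put $\cM_k=\cM(\Gamma_{k-1},\zeta_k^*)$.
By (i) and (ii), $\cM_k$ reproduces all transitions up to the end of phase $k$.
During phase $k$, choose $\Delta_t\in\cM_k\subseteq\Pi$ realizing these transitions, and let $\Delta_t=0$ after phase $H$.
As the controller is deterministic, this signal generates the constructed trajectory.

Let one of the first $N$ episodes of phase $k$ start at time $t$, with $x_t=se_1$.
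Summing \eqref{episode} over the next $N$ episodes gives
\[
\Jcl_t\ge\Gamma_k(1-4^{-N})s^2\ge(\Gamma_{k-1}+3\varepsilon)s^2.
\]
By \eqref{cheap}, $J_t^\circ(x_t)\le J_{\cM_k}(x_t)\le\Gamma_{k-1}s^2$.
Since $\Gamma_{k-1}\le2$, we conclude that $r_t>\varepsilon$.
There are $HN\ge c'\varepsilon^{-p}$ such times, which proves (a).

For (b), stop after the first phase and continue with $\Delta_t=0\in\cM_1$.
Then $\cM_s\subseteq\cM_1$, so $J_{\cM_s}\le J_{\cM_1}$.
The same estimate applies at $N\ge c'\varepsilon^{-(p-1)}$ times, after decreasing $c'$ if necessary.
\end{proof}

\section{Example}\label{sec:5}
The following example, which can be solved by hand, shows that statement (5) of Theorem~\ref{thm:main} cannot be obtained by solving the min-max problem of \cite{source} exactly, even if $\Sigma$ is updated online.

Let $n=m=1$, $A_s=a\in(0,1)$, $B_s=1$, $C=0$, $D=1$, $\Pi=[-\frac12,\frac12]$, $S_x=0$ and $x_0\ne0$.
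The scheduling signal equals $-\frac12$ offline and online.
We collect two samples with $x_0^d=1$, $u_0^d=(1-a)x_0^d$ and $u_1^d=-(1-a)x_1^d$, which give
\[
\Sigma=\big\{(A,B):|A-a|+(1-a)|B-\tfrac12|\le\tfrac{1-a}2\big\}.
\]
On $\Sigma$, we have $|A|\le\bar a=\frac{1+a}2$.
Thus Assumption~\ref{as:cert} holds with $F=0$, any $P>1/(1-\bar a^2)$ and $\gamma=Px_0^2$.

Consider the scheme that minimizes the exact worst-case cost over $\Sigma$ and $\Pi$ at every step.
The input $u\equiv0$ has worst-case cost $x_t^2/(1-\bar a^2)$.
For $(A,B,\Delta)=(\bar a,\frac12,-\frac12)$, the input has no effect on the state, so any nonzero first input is strictly worse.
If the online transitions are added to the data, the consistent set becomes $\{a\}\times[0,1]$, and the same argument applies with $a$ in place of $\bar a$.
In both cases, the scheme applies $u_t=0$ forever, and
\[
\Jcl_t=x_t^2/(1-a^2)\qquad\text{for all }t.
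\]

With $A_s$ and $B_s$ known, the feedback $u_t=-ax_t$ gives $|x_{t+1}|\le|x_t|/2$ for every $\Delta_t\in\Pi$.
Hence $J_t^\circ(x)\le\frac83x^2$.
The worst-case scheme therefore loses a factor of at least $3/(8(1-a^2))$ at all times, which is unbounded as $a\to1$.
In contrast, Algorithm~\ref{alg} achieves $\Jcl_t\le(\frac83+o(1))x_t^2$ for every $a\in(0,1)$.
Since the scheduling signal is constant, the ratio of $\Jcl_t$ to the LQR cost of the plant in fact tends to one.

\section{Conclusion}\label{sec:6}
For LPV systems with unknown scheduling signal and no additive noise, we showed that initial feasibility of the SDP in \cite{source} suffices for asymptotic optimality of the cost-to-go.
The proposed scheme keeps the feasibility, stability, constraint and cost guarantees of that work.
It exceeds the min-max cost of the best unfalsified model by a factor larger than $1+\varepsilon$ only $O(\varepsilon^{-(n+m)})$ times, and this order is optimal among deterministic controllers.
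If the comparison is restricted to the true model, we have only located the optimal exponent between $n+m-1$ and $n+m$.
Closing this gap, reducing the constants and including process noise remain open.

\end{document}
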